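\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}

\begin{document}

\title{The star graph is the strongest suppressor of selection for the Death-Birth Moran process on undirected unweighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] solved the Moran process on the star graph for every initial configuration. Their solution shows that, under death-birth (DB) updating, a fitter type may be lost even if it starts with a positive fraction of a very large population. We prove that no other graph weakens selection as much, in the following sense. Consider the connected, undirected and unweighted graphs without loops on $N\geq 3$ vertices, and place uniformly at random $k$ mutants, $0<k<N$, of constant relative fitness $r$. For every $N$ and $k$, the star is the unique graph minimizing the DB fixation probability if $r>1$, and the unique graph maximizing it if $r<1$. The proof rests on an explicit bound, valid for all these graphs and all initial configurations, which is an equality on the star. For $r>1$ the lower bounds also hold for frequency-dependent fitnesses, provided the relative fitness never falls below $r$. For fixed $r$ and $N\to\infty$, the extremal value is asymptotic to $r/N$ for a single mutant and tends to $rx/(rx+1-x)$ for an initial fraction $x\in(0,1)$. If $r>1$, only graphs differing from a star in $o(N)$ edges can attain these limits.
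\end{abstract}

\section{Introduction}\label{secintro}

In the Moran process \cite{moran}, two types of individuals, A and B, compete in a population of fixed size $N$ until one of them has taken over. The probability that the winner is A is its \textit{fixation probability}. Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals at the vertices of a graph and observed that the graph changes the balance between selection and chance. A graph is a \textit{suppressor} of selection if, compared with the complete graph, it lowers the fixation probability of advantageous mutants and raises that of disadvantageous ones. It is an \textit{amplifier} if it does the opposite. A basic question is how far these effects can go, and which graphs take them farthest.

The answer depends on the order in which the individuals that reproduce and die are drawn. Under birth-death (BD) updating the standard amplifier is the \textit{star graph}, made of one center joined to $n=N-1$ leaves. Its fixation probabilities were found by Broom and Rycht\'a\v{r} \cite{broomrychtar}, and again, using martingales, by Monk, Green and Paulin \cite{monk}. The star is not extremal for BD updating, since there are stronger undirected amplifiers \cite{comets,giakkoupis}. As for suppressors, Goldberg, Lapinskas and Richerby \cite{glr} proved that a randomly placed mutant of fixed relative fitness $r>1$ fixates with probability larger than $(\log N)^C/N$, for any $C$, on all sufficiently large connected undirected graphs. They also built graphs on which this probability is $O(N^{-1/2})$.

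Under death-birth (DB) updating the star is a suppressor \cite{baxterfrean,hadji}, and Hindersin and Traulsen \cite{hindersin} found numerically that so are most small graphs. Tkadlec et al.\ \cite{tkadlec} proved that amplification is severely limited: a randomly placed mutant with $r>1$ never fixates with probability above $r/(r+1)$. Allen et al.\ \cite{allen} expressed the fixation probability on any graph, to first order in $r-1$, in terms of coalescence times. Durocher et al.\ \cite{durocher} studied its dependence on the initial set of mutants. Thus suppression is the typical effect of structure under DB updating, but these works do not determine how strong it can be. To our knowledge, the best lower bound depending only on $N$ and $r>1$ has been the neutral value $1/N$.

Our starting point is the work of de Souza and Neves \cite{souzaneves}, who gave exact formulae on the star for all initial configurations, with frequency-dependent fitnesses, and studied their limits when a fixed fraction $x$ of the population is initially of type A. Related results on the star are in \cite{hadji,silvasouza}. For BD updating the limit is a step function of $x$. For DB updating it is a smooth function, so that chance still matters in an infinite population. They closed by calling for a better understanding of more general graphs.

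In this paper we show that the DB solution on the star is the boundary of what is possible. Throughout, graphs are connected, undirected and unweighted, with no loops or multiple edges. Fix any $N\geq3$, any constant relative fitness $r\neq1$ and any number $k$ of uniformly placed mutants, $0<k<N$. We prove that \textit{the star has a strictly smaller DB fixation probability than every other graph on $N$ vertices if $r>1$, and a strictly larger one if $r<1$}. Neither weak selection nor a large population is assumed.

The main tool is the sum, over the edges, of the products of the fitnesses at their two ends. After a suitable constant is added, the reciprocal of this sum is a supermartingale on every graph and a martingale on the star. The sum refines the total degree of the mutants, which is the potential used in \cite{antal,durocher}, by a quadratic term. We combine the resulting bound with a graph transformation due to Kelmans \cite{kelmans}, a standard tool in extremal graph theory \cite{csikvari}.

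Sect.~\ref{secMoran} defines the process. In Sect.~\ref{secBound} we derive the bound for an arbitrary graph and initial configuration (Theorem~\ref{thmbound}). In Sect.~\ref{secExtremal} we prove that the star is extremal (Theorem~\ref{thmmain}). Sect.~\ref{secAsymp} treats large populations and shows that, for $r>1$, asymptotically extremal graphs are close to stars (Theorem~\ref{thmasymp}). Sect.~\ref{secconc} discusses the scope of the results.

\section{The Moran process}\label{secMoran}

Let $\G$ be a graph as above, with vertex set $V$ of size $N=n+1\geq3$ and edge set $E$ of size $m\geq n$. We write $u\sim v$ if $u$ and $v$ are neighbors, $d_v$ for the degree of $v$, and $\Delta$ for the largest degree. A \textit{configuration} is the set $S\subseteq V$ of vertices occupied by A individuals, also called mutants. Given the relative fitness $r>0$, put
\[
f_v=f_v(S)=\begin{cases} r & \text{if } v\in S,\\ 1 & \text{if } v\notin S,\end{cases}
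\qquad\qquad W_v=\sum_{u\sim v}f_u\;.
\]
In one step of the DB process, a uniformly drawn vertex $v$ is vacated. It then receives the type of one of its neighbors, the neighbor $u$ being drawn with probability $f_u/W_v$. Since $\G$ is connected, the process is eventually absorbed at $\emptyset$ or at $V$. Let $P(S)$ be the probability of absorption at $V$ starting from $S$, and let
\[
\rho_k(\G,r)=\binom{N}{k}^{-1}\sum_{|S|=k}P(S)
\]
be the fixation probability of $k$ uniformly placed A individuals. For the star with $N$ vertices we denote it by $\rho_k^*(r)$. Exchanging the names of the types gives
\begin{equation}\label{duality}
\rho_k(\G,r)=1-\rho_{N-k}(\G,1/r)\;.
\end{equation}
Unless stated otherwise we therefore assume $r>1$, and we write $s=r-1$.

We will also consider fitnesses that vary with the configuration. We say that A has \textit{advantage at least $r$} if all fitnesses are positive and, in each configuration, every A individual is at least $r$ times as fit as every B individual. For instance, if the relative fitness is $r_i$ when there are $i$ individuals of type A, as in \cite{souzaneves}, this means $r_i\geq r$ for $0<i<N$. In this setting $f_v$ and $W_v$ will still denote the quantities defined above with the constant $r$.

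The two settings are related by a simple comparison. If $v$ dies, the next configuration is $S\cup\{v\}$ or $S\setminus\{v\}$. If $v$ has $i$ neighbors of type A and $j$ of type B, the first outcome has probability $ri/(ri+j)$ for constant fitness $r$, and at least this probability when A has advantage at least $r$. Hence a function of $S$ which is non-increasing under inclusion, and is a supermartingale for constant fitness $r$, is also a supermartingale whenever A has advantage at least $r$.

\section{Bounds for the fixation probabilities in a general graph}\label{secBound}

Define the potential
\begin{equation}\label{defY}
Y(S)=\sum_{uv\in E}\,(f_uf_v-1)\;.
\end{equation}
All its terms are nonnegative. It increases with $S$, from $Y(\emptyset)=0$ to $Y(V)=(r^2-1)m$. When the vertex $v$ changes type, $Y$ changes by $\pm sW_v$. The point of the definition is that the same number $W_v$ normalizes the reproduction probabilities after the death of $v$.

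Let
\[
\ell=\max_{uv\in E}\,(d_u+d_v-1)
\]
be the largest number of edges meeting a given edge, that edge included. Clearly $\ell\leq m$ and $\ell\leq 2\Delta$. Fix a number $D\geq\ell+r$ and put $U=D+Y(S)$. We calculate the expected change of $1/U$ in one step.

The configuration can change only through reproduction along an edge $uv$ with $u\in S$ and $v\notin S$. Along such an edge, $u$ replaces $v$ with probability $r/(NW_v)$, and $v$ replaces $u$ with probability $1/(NW_u)$. The expected change is therefore $1/N$ times the sum, over these edges, of
\begin{align}
&\frac{r}{W_v}\left(\frac1{U+sW_v}-\frac1U\right)+\frac1{W_u}\left(\frac1{U-sW_u}-\frac1U\right)\nonumber\\
&\qquad=\frac sU\left(\frac1{U-sW_u}-\frac r{U+sW_v}\right)
=-\,\frac{s^2\,(U-rW_u-W_v)}{U\,(U-sW_u)\,(U+sW_v)}\;.\label{drift}
\end{align}
The denominator is positive, because $U-sW_u=D+Y(S\setminus\{u\})$.

To find the sign of the numerator, observe that $rW_u+W_v=f_uW_u+f_vW_v$. This is the sum of the products $f_af_b$ over the $d_u+d_v-1$ edges $ab$ meeting $uv$, except that $uv$ itself, whose product is $r$, is counted twice. Thus
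\begin{equation}\label{key}
rW_u+W_v=r+(d_u+d_v-1)+\sum_{ab\text{ meets }uv}(f_af_b-1)\;\leq\; r+\ell+Y(S)\;\leq\; U\;.
\end{equation}
So each term (\ref{drift}) is nonpositive and $1/U$ is a supermartingale. In the star every edge meets all the others and $\ell=n$. There, with $D=n+r$, both inequalities in (\ref{key}) are equalities and $1/U$ is a martingale.

As $1/U$ is bounded, optional stopping at the absorption time gives
\[
\frac{P(S)}{D+Y(V)}+\frac{1-P(S)}{D}\leq\frac1{D+Y(S)}\;.
\]
The function $1/U$ is decreasing under inclusion, so the comparison at the end of Sect.~\ref{secMoran} applies to it. Solving for $P(S)$, we have proved the following.

\begin{theorem}\label{thmbound}
Let $\G$ be a connected, undirected and unweighted simple graph with $m\geq2$ edges. Let $r>1$ and $D\geq\ell+r$. Under DB updating with constant relative fitness $r$, or more generally if A has advantage at least $r$, every configuration $S$ satisfies
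\begin{equation}\label{bound}
P(S)\geq\left(1+\frac{D}{(r^2-1)m}\right)\frac{Y(S)}{D+Y(S)}\;,
\end{equation}
or, equivalently,
\begin{equation}\label{boundext}
1-P(S)\leq\left(1-\frac{Y(S)}{(r^2-1)m}\right)\frac{D}{D+Y(S)}\;.
\end{equation}
For the star with $n$ leaves, constant fitness $r$ and $D=n+r$, equality holds for all $S$.
\end{theorem}

Let us write out the case of equality. As in \cite{souzaneves}, let $P_i^0$ and $P_i^1$ be the fixation probabilities on the star with $i$ leaves of type A and, respectively, a B or an A at the center. The corresponding values of $Y$ are $si$ and $s(n+ri)$. For constant fitness, the sums of products in \cite{souzaneves} thus reduce to
\[
P_i^0=\frac{rn+1}{(r+1)n}\;\frac{ri}{n+r+si}\;,\qquad
P_i^1=\frac{rn+1}{(r+1)n}\;\frac{n+ri}{n+1+si}\;.
\]
A uniformly chosen set of size $k$ contains the center with probability $k/N$, so
\begin{equation}\label{starvalue}
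\rho_k^*(r)=\frac kN\;\frac{rn+1}{(r+1)n}\left[\frac{n+r(k-1)}{N+(r-1)(k-1)}+\frac{r(N-k)}{N+(r-1)(k+1)}\right]
\end{equation}
for $0<k<N$. Both sides are rational functions of $r$, so the formula holds for all $r>0$. For $k=1$ it is the known formula of \cite{hadji}, see also \cite[eq.~(2)]{allen}.

The bound may be accurate away from the star as well. For one mutant with $r=2$ on the cycle with four vertices, (\ref{bound}) with $D=5$ gives $17/42\approx0.405$, while the exact value \cite{hindersin} is $8/19\approx0.421$.

Theorem~\ref{thmbound} already implies a first extremal property. Let $d(S)=\sum_{v\in S}d_v$, and let $e(S)$ be the number of edges inside $S$. Then
\[
Y(S)=s\,d(S)+s^2e(S)\qquad\text{and}\qquad e(S)\geq\max\{0,\,d(S)-m\}\;,
\]
and the last inequality is an equality on a star. Take $D=m+r$ in (\ref{bound}), whose right-hand side increases with $Y$. It follows that $P(S)$ is at least the fixation probability of a configuration with the same total degree $d(S)$ on the star with $m$ leaves. This compares graphs with the same number of edges. Comparing populations of the same size takes more work.

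\section{Extremality of the star graph}\label{secExtremal}

Fix $k$ with $0<k<N$. In this section $\Ex$ denotes the average over all sets $S$ of size $k$. We first write the bound (\ref{boundext}) as an average over the edges. We then compare each term with the corresponding term for a graph with two centers, and finally remove the second center.

\subsection{An average over the edges}

Let $\sigma(\G)$ be the sum of the two largest degrees of $\G$, and put
\[
t=\max\{0,\,\sigma(\G)-N\}\;,\qquad D=n+t+r\;,\qquad h(y)=\frac{D}{D+y}\;.
\]
Then $0\leq t\leq n-1$ and $\ell\leq\sigma(\G)-1\leq n+t$, so this value of $D$ is allowed in Theorem~\ref{thmbound}. The function $h$ is strictly decreasing and strictly convex for $y\geq0$.

For distinct vertices $u$ and $v$ let
\[
w_{uv}(S)=\frac{r^2-f_uf_v}{r^2-1}\;.
\]
This weight is $1$, $r/(r+1)$ or $0$ when $S$ contains respectively none, one or both of $u$ and $v$. For any graph $\Hh$ on the vertex set $V$, let $Y_\Hh$ be its potential (\ref{defY}), and define
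\[
Q_{uv}(\Hh)=\Ex\left[\,w_{uv}\;h(Y_\Hh)\,\right]\;.
\]
Here $D$ keeps the value determined by $\G$. The first factor on the right of (\ref{boundext}) is the mean of $w_{uv}$ over the edges of $\G$. Hence
\begin{equation}\label{edgeavg}
1-\rho_k(\G,r)\leq\frac1m\sum_{uv\in E}Q_{uv}(\G)\;.
\end{equation}

Let $\Hh_t$ be the graph in which $u$ is joined to all other vertices, $v$ is joined to $t$ vertices besides $u$, and there are no further edges. Put
\[
q_t=\Ex\left[\,w_{uv}\;\frac{n+t+r}{n+t+r+Y_{\Hh_t}}\,\right]\;.
\]
This number does not depend on the labeling of the vertices, and $q_t=Q_{uv}(\Hh_t)$. The graph $\Hh_0$ is the star, for which (\ref{edgeavg}) is an equality with all terms equal. Therefore
\begin{equation}\label{q0}
q_0=1-\rho_k^*(r)\;.
\end{equation}

\subsection{Reduction to a graph with two centers}\label{subsecshift}

Fix an edge $uv$ of $\G$. We will show that
\begin{equation}\label{step1}
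Q_{uv}(\G)\leq q_t\;,\quad\text{strictly if $t=0$ and $\G$ is not a star.}
\end{equation}

Given distinct vertices $a$ and $b$, call $c\notin\{a,b\}$ a \textit{private neighbor} of $b$ if it is adjacent to $b$ and not to $a$. Private neighbors of $a$ are defined likewise. The Kelmans transformation \cite{kelmans}, or \textit{shift from $b$ to $a$}, replaces the edge $bc$ by $ac$ for every private neighbor $c$ of $b$.

A shift preserves the number of edges, the sum $d_a+d_b$ and the degrees of all other vertices. The new degree of $a$ is at least the larger of the old degrees of $a$ and $b$. Hence a shift does not decrease $\sigma$. If $a\sim b$, it also preserves connectedness.

We claim that \textit{a shift to a vertex $a\in\{u,v\}$ does not decrease $Q_{uv}$}. If $a$ and $b$ have the same type, the shift does not change $Y$. The other configurations come in pairs $S_1,S_2$ which agree outside $\{a,b\}$, where $S_1$ contains $b$ but not $a$, and $S_2$ contains $a$ but not $b$. We have
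\[
w_{uv}(S_1)\geq w_{uv}(S_2)\;.
\]
Indeed, the weights are equal if $\{a,b\}=\{u,v\}$, and otherwise $S_2$ contains one more of the vertices $u,v$ than $S_1$ does.

Let $\alpha$ and $\beta$ be $s$ times the total fitness of the private neighbors of $a$ and of $b$, respectively, before the shift. These numbers are the same in $S_1$ and $S_2$. The edges which do not join $a$ or $b$ to a private neighbor make the same total contribution to $Y$ in both configurations. So, for some $C\geq0$, the pair $(Y(S_1),Y(S_2))$ equals $(C+\beta,\,C+\alpha)$ before the shift and $(C,\,C+\alpha+\beta)$ after it. The contribution of $S_1$ and $S_2$ to $\binom Nk Q_{uv}$ increases by
\begin{equation}\label{gain}
w_{uv}(S_1)\,\big[h(C)-h(C+\beta)\big]-w_{uv}(S_2)\,\big[h(C+\alpha)-h(C+\alpha+\beta)\big]\;.
\end{equation}
Both brackets are nonnegative, and by convexity the first is at least the second. So (\ref{gain}) is nonnegative, which proves the claim. As $w_{uv}(S_1)>0$, it is positive whenever $\alpha>0$ and $\beta>0$.

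We now transform $\G$ in three stages, none of which decreases $Q_{uv}$.
\begin{enumerate}
\item As long as $u$ is not joined to all other vertices, connectedness provides a neighbor $b$ of $u$ which is adjacent to a vertex at distance 2 from $u$. Shift from $b$ to $u$. The graph stays connected and $d_u$ increases, so eventually $d_u=n$.
\item Now some $b\neq u$ has degree at least $t+1$. This is clear if $t=0$, and follows from $\sigma\geq N+t$ if $t>0$. If $b\neq v$, shift from $b$ to $v$. No edge at $u$ is moved, because $u$ is adjacent to both. We now have $d_u=n$ and $d_v\geq t+1$.
\item Delete edges not incident to $u$ until a copy of $\Hh_t$ remains. This cannot increase $Y$ in any configuration, so it cannot decrease $Q_{uv}$.
\end{enumerate}
This proves the inequality in (\ref{step1}).

For strictness, let $t=0$ and suppose that $\G$ is not a star. If $m>n$, at least one edge is deleted in the third stage. There is a set $S$ of size $k$ which contains an end of that edge and does not contain $u$. For this set $w_{uv}>0$ and the deletion strictly decreases $Y$, so $Q_{uv}$ strictly increases.

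If $m=n$, then $\G$ is a tree. Since $Q_{uv}=Q_{vu}$ and $N\geq3$, we may assume $d_u\geq2$. As $\G$ is not a star, the first stage makes at least one shift. In the first of them $\beta>0$ by the choice of $b$. Also $\alpha>0$, because $u$ has a neighbor other than $b$ and a tree has no triangles. Pairs $S_1,S_2$ exist since $0<k<N$, so again $Q_{uv}$ strictly increases. This completes the proof of (\ref{step1}).

\subsection{Removing the second center}

It remains to show that
\begin{equation}\label{step2}
q_t<q_0\qquad\text{for }1\leq t\leq n-1\;.
\end{equation}
Two effects compete here, since the $t$ extra edges increase both $Y$ and $D$.

Condition on the types of $u$ and $v$, and write $\Ex'$ for the conditional average. The total fitness $F$ of the other $n-1$ vertices is then fixed. Let $\mu=F/(n-1)\geq1$ be their mean fitness. Let $X$ be the total fitness of the $t$ neighbors of $v$ other than $u$. Then $0<X\leq F$ and $\Ex'X=t\mu$. With $D=n+t+r$ we have
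\[
D+Y_{\Hh_t}=J+f_vX\;,\qquad n+r+Y_{\Hh_0}=J\;,\qquad\text{where } J=r+f_uf_v+f_uF\;.
\]
Therefore $q_t-q_0=\Ex[w_{uv}\,\delta]$, where $\delta$ depends only on the types of $u$ and $v$ and is given by
\[
\delta=\Ex'\left[\frac{D}{J+f_vX}\right]-\frac{n+r}{J}
=\frac tJ-\frac{Df_v}{J}\;\Ex'\left[\frac{X}{J+f_vX}\right]\;.
\]
Put $\xi=\Ex'[X^2]/\Ex'X$, and note that $\xi\leq F$. By the Cauchy--Schwarz inequality,
\[
\Ex'\left[\frac X{J+f_vX}\right]\geq\frac{(\Ex'X)^2}{\Ex'[X(J+f_vX)]}=\frac{t\mu}{J+f_v\xi}\;,
\]
so that
\begin{equation}\label{delta1}
\delta\leq t\;\frac{J-f_v\,(D\mu-\xi)}{J\,(J+f_v\xi)}\;.
\end{equation}

We next estimate $D\mu-\xi$. A fitness $f\in\{1,r\}$ satisfies $f^2=(r+1)f-r$. Moreover, the fitnesses of the $n-1$ vertices are exchangeable and have a fixed sum, so the covariance of any two of them is nonpositive. Hence
\[
\Ex'[X^2]\leq t\,\big[(r+1)\mu-r\big]+t(t-1)\mu^2\;,
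\]
that is, $\xi\leq r+1-r/\mu+(t-1)\mu$. Using $F=(n-1)\mu$ and $\mu\geq1$, we get
\[
D\mu-\xi\;\geq\; F+r\left(\mu+\frac1\mu\right)+2\mu-r-1\;\geq\; F+r+1\;.
\]
Then (\ref{delta1}) gives
\begin{equation}\label{delta2}
\delta\leq t\;\frac{J-f_v\,(F+r+1)}{J\,(J+f_v\xi)}\;.
\end{equation}

We go through the possible types of $u$ and $v$. If both are A, then $w_{uv}=0$. If both are B, then $J=F+r+1$ and $f_v=1$, so $\delta\leq0$.

The two mixed cases have the same positive probability, the same weight $w_{uv}=r/(r+1)$ and the same values of $F$ and $\xi$. If $u$ is the A individual, then $f_v=1$ and $J$ equals $J_1=rF+2r$. If $v$ is the A individual, then $f_v=r$ and $J$ equals $J_2=F+2r$. By (\ref{delta2}), the sum of the two values of $\delta$ is at most
\[
ts\left[\frac{F+1}{J_1\,(J_1+\xi)}-\frac{F+r}{J_2\,(J_2+r\xi)}\right]\;.
\]
This is negative, because $F+1<F+r$, $J_1>J_2$ and
\[
(J_1+\xi)-(J_2+r\xi)=s\,(F-\xi)\geq0\;.
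\]
We have proved (\ref{step2}).

Putting together (\ref{edgeavg}), (\ref{step1}), (\ref{step2}) and (\ref{q0}), we obtain
\[
1-\rho_k(\G,r)\;\leq\;\frac1m\sum_{uv\in E}Q_{uv}(\G)\;\leq\; q_t\;\leq\; q_0\;=\;1-\rho_k^*(r)\;.
\]
If $\G$ is not a star, the second inequality is strict when $t=0$, and the third is strict when $t\geq1$. The dynamics entered only through Theorem~\ref{thmbound}, so the argument applies whenever A has advantage at least $r$. Using (\ref{duality}) for $r<1$, we arrive at our main result.

\begin{theorem}\label{thmmain}
Let $\G$ be a connected, undirected and unweighted simple graph on $N\geq3$ vertices which is not a star, and let $0<k<N$. Under DB updating with constant relative fitness $r$,
\[
\rho_k(\G,r)>\rho_k^*(r)\quad\text{if }r>1\;,\qquad\qquad
\rho_k(\G,r)<\rho_k^*(r)\quad\text{if }0<r<1\;,
\]
where $\rho_k^*(r)$, given by (\ref{starvalue}), is the value on the star with $N$ vertices. If fitnesses depend on the configuration and A has advantage at least $r>1$, then the fixation probability on $\G$ of $k$ uniformly placed A individuals is still larger than $\rho_k^*(r)$.
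\end{theorem}

Averaging over $k$ shows that the star is also extremal when each vertex is initially of type A independently with a given probability.

Another consequence concerns the effective population size $N_{\rm eff}$ of Allen et al.\ \cite{allen}. They proved that $\rho_1(\G,1+s)=1/N+s\,(N_{\rm eff}-2)/(2N)+O(s^2)$, and that $N_{\rm eff}=4(N-1)/N$ for the star. Letting $s\to0$ in Theorem~\ref{thmmain} gives the sharp bound $N_{\rm eff}\geq4(N-1)/N$ for all the graphs considered here.

\section{Asymptotics}\label{secAsymp}

Fix $r$ and $x\in(0,1)$, and let $[Nx]$ be the integer nearest to $Nx$. By (\ref{starvalue}), the extremal values satisfy
\begin{equation}\label{starlimits}
\lim_{N\to\infty}N\rho_1^*(r)=r\;,\qquad\qquad
\lim_{N\to\infty}\rho_{[Nx]}^*(r)=\frac{rx}{rx+1-x}\;.
\end{equation}
The last expression is the frequency of A after a single generation of selection in an infinite unstructured population. In this sense, a large graph can reduce the total effect of selection to that of one generation, but no further.

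We now ask which graphs can approach these limits when $r>1$. Consider a sequence of graphs $\G_N$, with $N\to\infty$ vertices, for which
\[
\Delta/m\longrightarrow\theta\in[0,1]\;.
\]
We use (\ref{bound}) with two choices of $D$. For $D=m+r$, the inequality $D+Y\leq(1+r/m)(m+Y)$ gives
\begin{equation}\label{asym1}
P(S)\geq\frac m{m+r}\;\frac{r^2}{r^2-1}\;\frac{Y(S)}{m+Y(S)}\;.
\end{equation}
For $D=2\Delta+r$, dropping the first factor gives
\begin{equation}\label{asym2}
P(S)\geq\frac{Y(S)}{2\Delta+r+Y(S)}\;.
\end{equation}

Put $\lambda_v=d_v/m$, so that $\sum_v\lambda_v=2$ and $\max_v\lambda_v=\theta+o(1)$. Call $v$ a \textit{hub} if $\lambda_v>m^{-1/3}$. There are at most $2m^{1/3}$ hubs, so at most $2m^{2/3}$ edges join two of them. Consequently
\begin{equation}\label{hubs}
\Lambda=\sum_{v\text{ hub}}\lambda_v\leq1+2m^{-1/3}=1+o(1)\;.
\end{equation}
We treat the two kinds of initial condition separately.

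\subsection{A single mutant}

Here $Y(\{v\})=sd_v$. Summing (\ref{asym1}) over $v$ and separating the hubs from the other vertices, we get
\[
N\rho_1(\G_N,r)\geq\frac{r^2}{r+1}\sum_v\frac{\lambda_v}{1+s\lambda_v}-o(1)
\geq\frac{r^2}{r+1}\left(2-\Lambda+\frac{\Lambda}{1+s\theta}\right)-o(1)\;.
\]
The last bracket is non-increasing in $\Lambda$, so (\ref{hubs}) yields
\begin{equation}\label{single}
\liminf_{N\to\infty}N\rho_1(\G_N,r)\geq\frac{r^2}{r+1}\left(1+\frac1{1+(r-1)\theta}\right)\;.
\end{equation}
The right-hand side equals $r$ for $\theta=1$ and is larger for $\theta<1$. Summing (\ref{asym2}) instead gives
\[
N\rho_1(\G_N,r)\geq\frac{2(r-1)\,m}{(r+1)\Delta+r}\;,
\]
which tends to infinity if $\theta=0$.

\subsection{A positive fraction of mutants}

Let $S$ be a uniformly chosen set of size $k=[Nx]$. Each $f_v$ now has mean $\mu=1+sk/N$ and variance $\kappa=(\mu-1)(r-\mu)$. These tend respectively to $rx+1-x$ and $s^2x(1-x)$. Put $\eta_v=f_v-\mu$ and $z=1+Y/m$. Then
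\begin{equation}\label{decomp}
z=\mu^2+\mu\sum_v\lambda_v\eta_v+\frac1m\sum_{uv\in E}\eta_u\eta_v\;,
\end{equation}
and (\ref{asym1}) gives
\begin{equation}\label{rhoz}
\rho_k(\G_N,r)\geq\frac{r^2}{r^2-1}\,\big(1-\Ex[1/z]\big)-o(1)\;.
\end{equation}

The joint law of the types at any four or fewer vertices is within total variation distance $O(1/N)$ of the law of independent types with the same marginals. For independent types, the products $\eta_u\eta_v$ belonging to distinct edges are orthogonal. The last term of (\ref{decomp}) thus has mean square $O(1/m+1/N)$. In the same way, for any set $I$ of vertices,
\[
\Ex\Big[\Big(\sum_{v\in I}\lambda_v\eta_v\Big)^2\Big]=\kappa\sum_{v\in I}\lambda_v^2+O(1/N)\;.
\]
This is $o(1)$ if $I$ is the set of vertices which are not hubs. By (\ref{hubs}), it is at most $\theta\kappa+o(1)$ if $I$ is the set of hubs. Hence $z-\mu T\to0$ in mean square, where
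\[
T=\mu+\sum_{v\text{ hub}}\lambda_v\eta_v\;,\qquad \Ex\, T=\mu\;,\qquad \operatorname{Var}T\leq\theta\kappa+o(1)\;.
\]

The difference $T-\mu$ lies between $-\Lambda(\mu-1)$ and $\Lambda(r-\mu)$. So, by (\ref{hubs}), $T$ is always within $o(1)$ of the interval $[1,r]$. For $y$ in that interval,
\[
\frac1y=\frac{r+1-y}{r}-\frac{(y-1)(r-y)}{ry}\leq\frac{r+1-y}{r}-\frac{(y-1)(r-y)}{r^2}\;.
\]
Since $\Ex[(T-1)(r-T)]=\kappa-\operatorname{Var}T$, and both $z$ and $T$ are bounded away from 0, we conclude that
\[
\Ex[1/z]\leq\frac1\mu\left(\frac{r+1-\mu}{r}-\frac{(1-\theta)\kappa}{r^2}\right)+o(1)\;.
\]
Substitution in (\ref{rhoz}) gives
\begin{equation}\label{fraction}
\liminf_{N\to\infty}\rho_{[Nx]}(\G_N,r)\geq\frac{rx}{rx+1-x}+(1-\theta)\;\frac{r-1}{r+1}\;\frac{x(1-x)}{rx+1-x}\;.
\end{equation}

If $\theta=0$, then $\operatorname{Var}T\to0$, and $Y/m$ converges in probability to $(1+sx)^2-1>0$. As $\Delta/m\to0$, (\ref{asym2}) shows that the fixation probability tends to 1.

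Finally, every sequence of graphs has a subsequence along which $\Delta/m$ converges. Moreover $\Delta\leq n\leq m$, so if $\Delta/m\to1$ the graph can be turned into a star by adding and deleting $o(N)$ edges. We may summarize this section as follows.

\begin{theorem}\label{thmasymp}
Fix $r>1$ and $x\in(0,1)$, and consider DB updating with constant relative fitness $r$ on connected, undirected and unweighted simple graphs $\G_N$ with $N\to\infty$ vertices.
\begin{enumerate}
\item If $\Delta/m\to\theta$, then (\ref{single}) and (\ref{fraction}) hold.
\item If $\Delta/m\to0$, then $N\rho_1(\G_N,r)\to\infty$ and $\rho_{[Nx]}(\G_N,r)\to1$.
\item If $N\rho_1(\G_N,r)$ or $\rho_{[Nx]}(\G_N,r)$ has the same limit (\ref{starlimits}) as on the star, then $\Delta/m\to1$, and $\G_N$ differs from a star in $o(N)$ edges.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{secconc}

The star is usually studied because its symmetry makes it solvable. Under DB updating its solution also answers an extremal question. Among connected, undirected and unweighted simple graphs of a given size, the star is the worst for advantageous mutants and the best for disadvantageous ones. This holds at every constant fitness $r\neq1$ and for every number of uniformly placed mutants between 1 and $N-1$.

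Our results also locate the origin of the smooth limit found in \cite{souzaneves}. By Theorem~\ref{thmasymp}, a type with constant advantage, placed at random on a positive fraction of a large graph, can be lost with non-negligible probability only if a single vertex is incident to a positive fraction of the edges.

The restriction to unweighted graphs cannot be dropped. On the star with two leaves, let the weight of one edge tend to 0. In the limit the two ends of the other edge copy each other regardless of fitness, so $\rho_1\to1/3$. For $r>1$ this is less than $\rho_1^*(r)=(5r+1)/(9r+9)$.

For frequency-dependent fitnesses we have compared every graph with the star at the \textit{smallest} relative fitness of the game. We have not proved that, for a given pay-off matrix in which A dominates B, the star with that same matrix minimizes the fixation probability. The formulae of \cite{souzaneves} give the candidate value, and we leave this question open.

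\end{document}
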